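# A Short Proof of the Bounds on Fair Representations with Bounded Statistical Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the design of a representation $Y$ that is informative about a task $T$ while revealing at most $r$ bits about the data $X$ and at most $\epsilon$ bits about a sensitive attribute $S$. Zamani, Changizi, Thobaben and Skoglund bounded the optimal utility in four regimes of $(r,\epsilon)$. Their mechanisms combine the Functional Representation Lemma, an extension of it with leakage, and a sharpened Strong Functional Representation Lemma.

We prove their theorem, with its constants, without assuming any of these lemmas. All the lower bounds follow from concavity, symmetry, and estimates of the utility at three points. At one point the task itself is disclosed. The other two are covered by one lemma on exponential random variables, which we prove from the inequalities of Jensen and Gibbs.

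## I. Introduction

Suppose that a lender holds a financial record $X$ and wants to predict repayment $T$, and that both are correlated with a protected attribute $S$. The lender works with a representation $Y$ in place of the record. The utility of $Y$ is $I(Y;T)$, its rate is $I(Y;X)$, and its deviation from statistical parity is $I(Y;S)$. The question is how large the utility can be when the other two quantities are bounded.

The main result of Zamani, Changizi, Thobaben and Skoglund [1, Theorem 2] gives two upper bounds and seven lower bounds on this trade-off. This paper gives a short, self-contained proof of that theorem.

### A. Prior work on fairness mechanism design

Fair representations go back to Zemel et al. [2]. A formulation that measures utility, fairness and compression by mutual information appears in [3]. Explicit mechanisms for perfect parity were found in [4], and [1] extends them to bounded parity.

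The mechanisms of [1] have three stages. An auxiliary variable with prescribed leakage is built, it is erased at random, and a second functional representation is applied given the result. This is carried out in four variants, with the two constraints and the utility analyzed along the way.

### B. Prior work on privacy mechanism design

Shkel, Blum and Poor [5] used the Functional Representation Lemma (FRL) to design perfectly private mechanisms. Zamani, Oechtering and Skoglund [6] added a randomized response to allow leakage, which gives the extended FRL. Concavity of privacy-utility functions by time sharing is standard; see, e.g., [7].

The hardest ingredient of [1] is the Strong Functional Representation Lemma (SFRL) of Li and El Gamal [8]. It writes $T$ as a function of a variable $A$ and an independent variable $Z$, with $H(T|Z)$ exceeding $J=I(A;T)$ by only a logarithmic term. The theorem of [1] needs this excess to be at most $\log(J+5.51)+1.06$, which Li [10] obtained through discrete layered entropy. The bounds $\log(J+2)+2$ of [9] and $\log(J+1)+2.45$ of [11] do not suffice when $J$ is large.

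Two recent analyses of the Poisson functional representation are the closest to ours.

- Li [12] obtains the excess $\log(J+4)+0.24$, as well as the optimal asymptotic constant. He uses the Mecke equation to bound $H(T|Z)$ by a differential entropy of the selected arrival time. He then bounds this entropy with a truncated power-law density and inverts the resulting implicit inequality.
- Flamich, Hill, Alajaji and Linder [13, Theorem 5] reach the same differential entropy in another way. They code the selected point with weights that depend on the arrival times, and control the normalizer by Jensen's inequality.

### C. Contributions

Our contribution is a simpler proof, both of the theorem of [1] and of the SFRL estimate beneath it.

- In Section II, we prove the only lemma that we need. Its statement follows from [12], which is sharper and covers general alphabets. Our proof shortens the arguments of [12] and [13] by choosing explicit coding weights at the outset. It needs no point process, differential entropy, auxiliary information measure or implicit inequality.
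- In Section III, we state the design problem and note that its value is concave and symmetric.
- In Section IV, we state the theorem, and in Appendix A we derive it by interpolating between three points. This replaces all four three-stage mechanisms of [1], including the extended FRL and the conditional use of the SFRL.

Section V concludes. Appendix B treats the boundary case of infinite entropies.

## II. Preliminaries and Background

Logarithms are to base 2. For discrete random variables (RVs) $B,C$ and any RV $Y$, the chain rule gives

$$I(Y;C)\le I(Y;B,C)\le I(Y;B)+H(C|B). \tag{1}$$

For a pair of discrete RVs $(A,T)$, put

$$J_A=I(A;T),\qquad \delta_A=\min\{H(A|T),\ \log(J_A+5)+1\}.$$

**Lemma 1.** *If $\delta_A<\infty$, there is a RV $Z$, jointly distributed with $(A,T)$, such that*

$$I(Z;A)=0\qquad\text{and}\qquad I(Z;T)\ge H(T|A)-\delta_A .$$

*Proof.* Write $p(t)$ and $p(t|a)$ for the marginal and conditional laws of $T$, and discard symbols of probability zero. Let $Z=(Z_t)_t$ be i.i.d. exponential RVs of mean one, independent of $A$.

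Given $A=a$, the times $Z_t/p(t|a)$ are independent exponentials with rates $p(t|a)$, where rate zero means an infinite time. The probability that the time of $t$ lies in $du$ and all other times are later is

$$p(t|a)e^{-up(t|a)}\,du\prod_{t'\ne t}e^{-up(t'|a)}=p(t|a)\,e^{-u}\,du .$$

The total mass is one. Hence there is almost surely a unique earliest index, and its law is $p(\cdot|a)$, so we may take it to be $T$. The same formula shows that the earliest time $Z_T/p(T|A)$ has mean one.

Since $T$ is a function of $(A,Z)$ and $Z$ is independent of $A$, (1) gives

$$H(T|A)=I(Z;A,T)\le I(Z;T)+H(A|T).$$

This settles the first term of the minimum. For the second term, let $J=J_A<\infty$. As $I(Z;T)+H(T|Z)=H(T|A)+J$, it remains to prove

$$H(T|Z)\le J+\log(J+5)+1. \tag{2}$$

Set $V_t=1+31Z_t/p(t)$. We have $\mathbb E[p(T)/p(T|A)]\le\sum_{a,t}P_A(a)p(t)=1$, so Jensen's inequality yields

$$\mathbb E\log V_T=J+\mathbb E\log\frac{p(T)+31Z_T}{p(T|A)}\le J+\log 32=J+5. \tag{3}$$

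For $\lambda>0$, let $N=\sum_tV_t^{-1-\lambda}$. Each $V_t$ lies in $[1,\infty)$ and has density at most $p(t)/31$. Therefore

$$\mathbb E N\le\sum_t\frac{p(t)}{31}\int_1^\infty v^{-1-\lambda}\,dv=\frac1{31\lambda}. \tag{4}$$

In particular $N$ is almost surely finite, and $t\mapsto V_t^{-1-\lambda}/N$ is a probability distribution determined by $Z$. Entropy is at most cross-entropy (Gibbs' inequality). With (3), (4) and Jensen's inequality, this gives

$$H(T|Z)\le(1+\lambda)\,\mathbb E\log V_T+\mathbb E\log N\le(1+\lambda)(J+5)-\log(31\lambda).$$

For $\lambda=(\log e)/(J+5)$, the right side equals

$$J+\log(J+5)+\log\frac{32\,e\ln2}{31}.$$

Since $e\ln2<2.72\cdot0.7<31/16$, the last term is less than one, and (2) follows. ∎

**Remark 1.** The construction of $Z$ is the exponential race, or Gumbel-max trick, which was used for functional representation in [8]. A power law with a tuned exponent is applied to the selected index in [8] and to its arrival time in [12]. Step (3) adapts the logarithmic moment estimate of [9], and the treatment of $N$ is as in [13]. The saving comes from using $V_t^{-1-\lambda}$ directly as the coding weight, so that (3) and (4) are the only estimates required. The number 31 is chosen only to make the constants round.

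## III. Problem Formulation

Let $S$, $X$ and $T$ be arbitrarily correlated discrete RVs. The alphabet of $S$ is finite, and the other two are finite or countable. For $r,\epsilon\ge0$, the function denoted by $g^r_\epsilon(P_{S,X,T})$ in [1] is

$$g(r,\epsilon)=\sup_{P_{Y|S,X,T}:\ I(Y;X)\le r,\ I(Y;S)\le\epsilon}I(Y;T). \tag{5}$$

Entropies are taken to be finite until Appendix B.

**Remark 2.** In [1], $Y$ is discrete. Allowing a general $Y$, such as the RV of Lemma 1, does not change (5). Indeed, by the definition of mutual information through finite partitions [14, Sec. 8.5], $I(Y;T)$ is the supremum of $I(f(Y);T)$ over measurable $f$ with finite range. By data processing, $f(Y)$ is feasible whenever $Y$ is.

**Remark 3.** The function $g$ is nondecreasing in each argument, and problem (5) is unchanged when $(X,r)$ and $(S,\epsilon)$ are exchanged.

It is also jointly concave. Given representations $Y_0$ and $Y_1$, draw an independent $B\sim\mathrm{Bernoulli}(\theta)$ and disclose $Y=(B,Y_B)$. Then, for each $C\in\{S,X,T\}$,

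$$I(Y;C)=(1-\theta)I(Y_0;C)+\theta I(Y_1;C).$$

**Remark 4.** The standing assumptions of [1, Remark 1] are $r<H(X)$ and $\epsilon<H(S)$. We keep them and also allow equality. They cannot simply be omitted: for constant $S,X,T$ and $r=\epsilon=1$, the bounds $L_1$ and $L_3$ below would equal $1$, whereas $g=0$.

## IV. Main Results

To state the bounds compactly, let

$$W=(X,S),\qquad \mu=\min\{H(T),H(W)\},\qquad \ell(x)=\log(x+5.51)+1.06 .$$

**Theorem 1** ([1, Theorem 2]). *For all $r,\epsilon\ge0$,*

$$L_0\le g(r,\epsilon)\le\min\{H(T|S)+\epsilon,\ H(T|X)+r\},$$

*where $L_0=H(T|W)-\ell(J_W)$. For $r\le H(X)$ and $\epsilon\le H(S)$, the following bounds also hold.*

*1) If $r\le H(X|S)+\epsilon$, then $g(r,\epsilon)\ge\max\{L_1,L_2\}$, where $\alpha=\frac{r}{H(X|S)+\epsilon}$ and*

$$\begin{aligned}L_1&=H(T|W)+r-H(W|T),\\ L_2&=H(T|W)+r-\alpha H(W|T)-\ell\big((1-\alpha)J_W+\alpha\mu\big).\end{aligned}$$

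*2) If $r\ge H(X|S)+\epsilon$, then*

$$g(r,\epsilon)\ge L_1'=H(T|S)-H(S|T)+\epsilon.$$

*3) If $r\le\epsilon\le H(S|X)+r$, then $g(r,\epsilon)\ge\max\{L_3,L_4\}$, where $\tilde\alpha=\frac{\epsilon}{H(S|X)+r}$ and*

$$\begin{aligned}L_3&=H(T|W)+\epsilon-H(W|T),\\ L_4&=H(T|W)+\epsilon-\tilde\alpha H(W|T)-\ell\big((1-\tilde\alpha)J_W+\tilde\alpha\mu\big).\end{aligned}$$

*4) If $\epsilon\ge H(S|X)+r$, then*

$$g(r,\epsilon)\ge L_3'=H(T|X)-H(X|T)+r.$$

*A ratio $0/0$ may be given any value in $[0,1]$.*

*Sketch of proof.* The upper bounds are instances of (1). For regimes 1 and 2, we time-share three representations: Lemma 1 with $A=W$, Lemma 1 with $A=S$, and $Y=T$. Regimes 3 and 4 follow by symmetry. Appendix A contains the complete proof. ∎

**Remark 5.** In regime 1, the proof gives the single bound

$$g(r,\epsilon)\ge H(T|W)+r-\alpha H(W|T)-(1-\alpha)\delta_W. \tag{6}$$

Its right side is at least $L_1$. It exceeds $L_2$ by at least $0.06+\alpha\big(\log(J_W+5)+1\big)$ bits.

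**Example 1.** Let $S,B_1,B_2$ be independent fair bits, and let $X=(S,B_1)$ and $T=(S,B_1,B_2)$. The roles of the three representations can be played by $B_2$, $(B_1,B_2)$ and $T$. Their triples (rate, leakage, utility) are $(0,0,1)$, $(1,0,2)$ and $(2,1,3)$. For $r\le2$ and $\epsilon\le1$, time sharing attains $\min\{1+r,\,2+\epsilon\}$, which is the upper bound.

## V. Conclusion

The seven lower bounds of [1] come from one concave function evaluated at three points, together with the symmetry between the rate and parity constraints. The only estimate that goes beyond standard entropy manipulations is (2). With constants good enough for [1], it reduces to the two expectations (3) and (4).

## Appendix A

*Proof of Theorem 1.* The upper bounds follow from (1) with $C=T$, taking $B=S$ and then $B=X$.

*Three points.* We have

$$g(0,0)\ge H(T|W)-\delta_W, \tag{7}$$

$$g\big(H(X|S),\,0\big)\ge H(T)-H(S), \tag{8}$$

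$$g\big(H(X|S)+H(S),\,H(S)\big)\ge H(T). \tag{9}$$

For (7), use the channel $P_{Z|A,T}$ of Lemma 1 with $A=W$. For (8), use it with $A=S$. Then $I(Z;S)=0$, so $I(Z;X)\le H(X|S)$ by (1), while $I(Z;T)\ge H(T|S)-H(S|T)=H(T)-H(S)$. For (9), take $Y=T$.

Since $\delta_W\le\ell(J_W)$, (7) and monotonicity give $L_0$ for all $r,\epsilon\ge0$.

*Regime 2.* Let $\rho=H(X|S)+\epsilon$. Because $0\le\epsilon\le H(S)$, the point $(\rho,\epsilon)$ lies on the segment joining the points in (8) and (9). By concavity,

$$g(\rho,\epsilon)\ge H(T)-H(S)+\epsilon=H(T|W)-H(W|T)+\rho. \tag{10}$$

The middle expression is $L_1'$, and $g(r,\epsilon)\ge g(\rho,\epsilon)$ for $r\ge\rho$.

*Regime 1.* Here $r=\alpha\rho$ with $0\le\alpha\le1$. Monotonicity and concavity give

$$g(r,\epsilon)\ge g(\alpha\rho,\alpha\epsilon)\ge\alpha\,g(\rho,\epsilon)+(1-\alpha)\,g(0,0).$$

Substituting (10) and (7) yields (6). The bound $L_1$ follows from (6) because $\delta_W\le H(W|T)$. The bound $L_2$ follows because $J_W\le\mu$, so that

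$$(1-\alpha)\delta_W\le\ell(J_W)\le\ell\big((1-\alpha)J_W+\alpha\mu\big).$$

*Regimes 3 and 4.* The argument above does not use the finiteness of the alphabet of $S$, so we may exchange $(X,r)$ and $(S,\epsilon)$. This turns $\alpha,L_1,L_2,L_1'$ into $\tilde\alpha,L_3,L_4,L_3'$, respectively. ∎

## Appendix B

*Infinite entropies.* This case is not discussed in [1], but countable alphabets permit it. We show that each bound of Theorem 1 remains valid whenever it is defined, that is, whenever it contains neither $\infty-\infty$ nor $0\cdot\infty$.

Inequality (1), Lemma 1, and Remarks 2 and 3 do not require finite entropies. The upper bounds and $L_0$ therefore hold as before. If $H(X)<\infty=H(T)$, then $g\ge L_0=\infty$ and nothing remains to be proved.

Now let $H(X)=\infty$. Regime 2 is empty. Since $J_W+H(W|T)=\infty$, each of $L_2$ and $L_4$ is undefined or equal to $-\infty$. The same is true of $L_1,L_3,L_3'$ unless $H(X|T)<\infty$. We therefore assume $H(X|T)<\infty$, which forces $H(T)=\infty$.

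By Lemma 1 with $A=S$ and Remark 2, there are RVs $Y$ independent of $S$ for which $b=I(Y;T)$ is finite and arbitrarily large. By (1), $I(Y;X)\le b+H(X|T)$. Time-sharing such a $Y$ with weight $r/(b+H(X|T))$ and letting $b\to\infty$ gives

$$g(r,\epsilon)\ge g(0,\epsilon)+r. \tag{11}$$

The chain rule gives $H(T|X)-H(X|T)=H(T|W)-H(W|T)+H(S|X)$. Hence Lemma 1 with $A=W$ and with $A=X$, together with (1), shows that

$$g(0,\eta)\ge H(T|W)-H(W|T)+\eta \tag{12}$$

at $\eta=0$ and at $\eta=H(S|X)$. By concavity, (12) holds between these values as well.

In regimes 1, 3 and 4, take $\eta=0$, $\eta=\epsilon-r$ and $\eta=H(S|X)$, respectively. In each case $\eta\le\epsilon$, so (11) and (12) give $L_1$, $L_3$ and $L_3'$. ∎

## References

[1] A. Zamani, A. Changizi, R. Thobaben, and M. Skoglund, "Information-theoretic fairness with a bounded statistical parity constraint," arXiv:2508.12847, 2025.

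[2] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork, "Learning fair representations," in *Proc. International Conference on Machine Learning*, 2013, pp. 325–333.

[3] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund, "A variational approach to privacy and fairness," in *Proc. IEEE Information Theory Workshop*, 2021.

[4] A. Zamani, B. Rodríguez-Gálvez, and M. Skoglund, "On information theoretic fairness: Compressed representations with perfect demographic parity," in *Proc. IEEE Information Theory Workshop*, 2024, pp. 25–30.

[5] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, pp. 824–843, 2021.

[6] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, pp. 2177–2200, 2024.

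[7] S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, "Information extraction under privacy constraints," arXiv:1511.02381, 2015.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.

[9] C. T. Li, "Pointwise redundancy in one-shot lossy compression via Poisson functional representation," in *Proc. International Zurich Seminar on Information and Communication*, 2024.

[10] C. T. Li, "Discrete layered entropy, conditional compression and a tighter strong functional representation lemma," arXiv:2501.13736, 2025. The constants quoted are those of the version used in [1]; later versions improve them.

[11] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

[12] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

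[13] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
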